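# Open-Loop Channel Hopping Against Online Primary User Emulation Attacks Using Aging Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A primary user emulation attacker can learn the hopping pattern of the secondary users (SUs) in a cognitive radio network, and the SUs cannot see what it observes. We ask what a hopping sequence generated from $h$ secret bits per slot, without feedback, can guarantee against every such attacker. The channel states are independent over time with known statistics. The attacker knows the code and has unlimited computing power. We introduce aging codes and prove that they achieve a single-letter lower bound in every finite model of attack and observation. If the attacker attacks up to $M$ channels and pays $c>0$ per observed channel, this bound gives the optimal key rate within a factor $4+2M/c$, for any numbers of channels and SUs. The factor is 4 if it may monitor any set of channels unaffected by its attacks. The bound is exact in two single-SU cases: two unequal channels, one attacked and the other observed; and $K$ identical channels, where each slot is spent either attacking one channel or observing a random set. In the latter case, knowing the attacker's past actions would not help the SU. The codes are shown to exist but are not efficient, and the exact optimum in general remains open.**

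***Index Terms*—Bounded entropy, channel hopping, cognitive radio, online learning, PU emulation attack.**

## I. Introduction

In a cognitive radio (CR) network, the secondary users (SUs) sense licensed channels and transmit when the primary users (PUs) are absent [1]. A PU emulation attacker (PEA) sends a forged PU signal during sensing, so that an SU gives up an idle channel. In [2], such signals are detected by locating their source. In [3], the SUs avoid the attacker by choosing channels at random. In [4], the attacker learns online from the channels that it does not attack. In [5], Sheng and Wang develop an attacker based on Thompson sampling and ask how a CR network can be given a security guarantee.

Random hopping gives a guarantee only if the randomness is secret. It must also be shared, since both ends of a link have to select the same channel. A learning attacker uses up this secret, so the basic question is how much key a given throughput requires.

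The theory of repeated games answers this question when the opponent has no control over what it sees. In [6] and [7], the value is found for a player with limited entropy whose actions are perfectly observed. In [8], a team is observed through a fixed noisy channel. In [9] and [10], these results are extended by hashing methods and convergence rates are obtained. In [11], a related secrecy problem is solved for a fixed disclosure channel.

However, a PEA does control what it sees. It cannot observe the channel that it attacks, so it trades damage now against knowledge later. Its observations are also passive. The SUs would like to hop predictably when they are closely watched, to save key, and unpredictably otherwise. A hopping sequence fixed in advance cannot tell which case it is in.

In this paper, we show that a fixed sequence can nevertheless make this adjustment. In an *aging code*, each key bit first controls only the fine details of the sequence and is reused for coarser decisions as it grows older. An attacker that observes a lot knows all but the youngest bits. It sees a nearly deterministic sequence and learns little from each observation. An attacker that observes less falls behind and faces a more random sequence. The main contributions are as follows:

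- We prove a single-letter guarantee for aging codes in every finite memoryless model (Theorem 1). It holds against all attackers, including those of [4] and [5].
- For networks of any size with priced observation, we prove that aging codes need at most a constant times the optimal key rate (Theorem 2). The constant is $4+2M/c$ under the protocol of [5], and 4 with separate monitors.
- For one SU on identical channels, against an attacker that either attacks one channel or observes a random set, we find the exact key rate (Theorem 3). Two always-idle channels are fully protected by about 0.273 bits per slot.
- For one SU on two unequal channels under the protocol of [5], we find the exact key rate (Theorem 4). It can exceed the usual information bound by an arbitrarily large factor.

The construction builds on superposition coding [12], tree codes [13], the recycling of random bits [14] and the splitting of beliefs [15]. The accounting resembles the drift-plus-penalty method [16]. The upper bounds use the entropy argument of [6] and [7], which also underlies [17]. What we add is the grading of the layers by the age of the key, and the proof that this grading can replace feedback.

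Section II gives the model and Section III constructs the codes. Section IV contains the general analysis, and Section V solves the two special cases. Section VI concludes.

## II. System Model and Problem Formulation

### A. System model

Consider a slotted network with $K$ channels and $N$ SUs. Channel $k$ is idle with known probability $\mu_k$, independently over channels and slots. In slot $t$ the SUs sense a set $X_t$ of $N$ channels. At the same time the PEA takes an action $a_t=(\mathcal I_t,\mathcal J_t)$. It attacks the channels in $\mathcal I_t$, where $|\mathcal I_t|\le M$, and observes those in $\mathcal J_t$. An SU transmits if its channel is idle and not attacked. The PEA minimizes the total of

$$g(x,a)=\sum_{k\in x\setminus\mathcal I}\mu_k+c\,|\mathcal J|,\tag{1}$$

where $c\ge0$ is the price of observing a channel. We use two forms of observation.

- *Basic protocol.* The set $\mathcal J$ is disjoint from $\mathcal I$, and $|\mathcal J|\le\lambda$. For each observed channel, the PEA learns whether it carries a PU, an SU or nothing. For $c=0$ this is the protocol of [5], with cooperating attackers treated as one.
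- *Separate monitors.* One report per channel is drawn from a joint law on a finite set that depends only on $X_t$. The PEA may choose any $\mathcal J$ and reads the reports of those channels.

Both are instances of a *finite model*. It consists of finite sets $\mathcal X,\mathcal A,\mathcal O$, a payoff $g(x,a)\ge0$, and a memoryless law $W(o|x,a)$ for the observation $O_t$ that the attacker receives after slot $t$.

For a distribution $p$ on $\mathcal X$, let $g(p,a)=\sum_xp(x)g(x,a)$. Let $\mathbb I(p,a)$ be the mutual information between $X\sim p$ and $O\sim W(\cdot|X,a)$. Logarithms are to base 2, $h_2$ is the binary entropy, and $\delta_x$ is the point mass at $x$.

### B. Problem formulation

A *hopping code* of length $T$ and key rate $h>0$ maps a uniform key $Z$ of $\lfloor hT\rfloor$ bits to a sequence $(X_1,\dots,X_T)$. The attacker knows the code but not the key. It chooses $a_t$ from its past actions and observations. The best guarantee per slot is

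$$C(h)=\lim_{T\to\infty}\frac1T\max_{\text{code}}\ \min_{\text{attacker}}\ \mathbb E\sum_{t=1}^Tg(X_t,a_t).\tag{2}$$

Codes with independent keys can be concatenated, so the max-min is superadditive. The limit therefore exists and equals the supremum over $T$. The minimum is attained by a deterministic attacker, and we consider only those.

Under (1), an attacker that observes $\bar\lambda$ channels per slot on average leaves the SUs, in the limit, at least $C(h)-c\bar\lambda$ successful accesses per slot.

For $\beta\ge0$, define

$$F_\beta(p)=\min_{a\in\mathcal A}\big[g(p,a)-\beta\,\mathbb I(p,a)\big].\tag{3}$$

Here $\beta$ is the value that the attacker puts on one bit of the key. The function $F_\beta$ is nonincreasing in $\beta$. We speak of *full protection* when $C(h)=\max_pF_0(p)$, the guarantee given by an unlimited key.

Let $\pi$ and $\pi'$ be finitely supported laws of a random distribution on $\mathcal X$. We write $\pi(F)$ for the mean of $F$ under $\pi$. We say that $\pi'$ *refines* $\pi$ if there are $P\sim\pi$ and $P'\sim\pi'$ with $\mathbb E[P'|P]=P$.

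A *profile* is a family $\boldsymbol\pi=(\pi_\beta)_{\beta\ge0}$ of such laws. It is *nested* if $\pi_{\beta'}$ refines $\pi_\beta$ whenever $\beta'>\beta$. Define

$$V_h(\boldsymbol\pi)=\inf_{\beta\ge0}\big[\beta h+\pi_\beta(F_\beta)\big],\qquad C_{\rm nest}(h)=\sup_{\boldsymbol\pi\ \text{nested}}V_h(\boldsymbol\pi).\tag{4}$$

These quantities involve only one slot.

## III. Open-Loop Hopping Strategy

Fix a nested profile and let $V=V_h(\boldsymbol\pi)$. After rescaling $g$ and $\beta$, we may assume $0\le g\le1$, so that $V\le1$. The code has three integer parameters $r,n,D\ge2$, which are taken large in this order.

### A. Layers of a frame

Let $\theta=1/(rh)$. By nestedness there is a Markov martingale $P^{(0)},\dots,P^{(r-1)}$ with $P^{(j)}\sim\pi_{j\theta}$. Draw $X\sim P^{(r-1)}$ and put $P^{(r)}=\delta_X$. Then

$$\mathbb E\,F_{j\theta}(P^{(j)})\ge V-j/r,\qquad 0\le j\le r.\tag{5}$$

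For $j<r$ this follows from (4). For $j=r$ it holds because $F_\beta(\delta_x)\ge0$.

A *frame* has $n$ slots, each with an independent copy $P_t^{(0)},\dots,P_t^{(r)}$ of this martingale. List their values as $L=(r+1)n$ *layers*:

$$Y_{jn+t}=P_t^{(j)},\qquad 0\le j\le r,\quad 1\le t\le n.$$

For $n\le k\le L$, let $p_t^k$ be the last value of slot $t$ among $Y_1,\dots,Y_k$. Given these $k$ layers, the $X_t$ are independent with laws $p_t^k$.

Give level $k$ the price $b_k=\theta(\lfloor k/n\rfloor-1)$. Then $b_{n+1}=0$ and $b_L=1/h$, and consecutive prices differ by at most $\theta$. If $b_k=j\theta$, each $p_t^k$ is $P_t^{(j)}$ or $P_t^{(j+1)}$. Hence (5) and the monotonicity of $F_\beta$ give $\mathbb EF_{b_k}(p_t^k)\ge V-b_kh-1/r$.

Define the shortfall of the frame by

$$\Delta=\max_{n\le k\le L}\Big(n(V-b_kh-1/r)-\sum_{t=1}^nF_{b_k}(p_t^k)\Big)_+ .\tag{6}$$

Hoeffding's inequality and a union bound over $k$ give $\mathbb E\Delta=O(\sqrt{n\log n})$. Constants in $O(\cdot)$ may depend on the model, the profile, $h$ and $r$, but not on $n$ or $D$.

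### B. Aging of the key

Give layer $k$ the delay

$$D_k=\infty\quad(k\le n),\qquad D_k=(2r)^{L-k}D\quad(n<k\le L).$$

The code has $B=rD_{n+1}$ frames. The key consists of blocks $Z_1,\dots,Z_B$ of $m=\lfloor hn\rfloor\ge1$ bits each. We write $Z^i=(Z_1,\dots,Z_i)$, which is empty for $i\le0$.

**Algorithm 1** Aging code

> **Offline, in public:**
> **for** $i=1,\dots,B$ and $k=1,\dots,L$ **do**
> &nbsp;&nbsp;**for** each value $z$ of $Z^{i-D_k}$ **do**
> &nbsp;&nbsp;&nbsp;&nbsp;Read the entries $Y_{i,1},\dots,Y_{i,k-1}$ already assigned to the prefixes of $z$.
> &nbsp;&nbsp;&nbsp;&nbsp;With fresh randomness, draw $Y_{i,k}(z)$ from the law of $Y_k$ given these entries.
> &nbsp;&nbsp;**end for**
> **end for**
>
> **Online:** In frame $i$, look up $Y_{i,k}(Z^{i-D_k})$ for every $k$. The last $n$ layers are $\delta_{X_1},\dots,\delta_{X_n}$. Use $X_t$ in slot $t$ of the frame.

For any fixed key, each frame of the random code has the law described in Section III-A. We write $\Delta_i$ for the shortfall of frame $i$. It depends on the code and the key, but not on the attacker.

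## IV. Performance Analysis

We first give an upper bound, which explains the form of (4).

**Proposition 1.** *In every finite model, if a hopping code guarantees $v$ per slot, then there is a profile whose laws all have the same mean and for which $V_h(\boldsymbol\pi)\ge v$. In particular,*

$$C(h)\le\inf_{\beta\ge0}\big[\beta h+\max_pF_\beta(p)\big].\tag{7}$$

The proof is in Appendix A. We now show that $V_h(\boldsymbol\pi)$ is achievable when the common mean is strengthened to nestedness.

### A. Guarantee of the aging code

For the analysis only, we disclose extra information to the attacker, which can only help it. Its *record* consists of all its actions, observations and disclosures so far.

The *reserve* in frame $i$ is the min-entropy $-\log\max_z\mathbb P(Z^i=z\mid\text{record})$. Let $R_i^-$ be its value at the start of frame $i$. Let $u$ be the last frame at which the key was disclosed, with $u=0$ initially. Frame $i$ has *age* $s=i-u$ and *level*

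$$k_i=k(s)=\min\{k:D_k<s\},$$

where $k(s)=L$ if this set is empty. The layers before $k_i$ depend only on $Z^u$, so the attacker knows them. In frame $i$, with $k=k_i$, the disclosures are as follows.

1. Before the frame, disclose $Y_{i,k}$.
2. After the frame, disclose $\lceil\iota\rceil$, where
$$\iota=\sum_{t=1}^n\log\frac{W(O_t|X_t,a_t)}{q_t(O_t)},\qquad q_t(o)=\sum_xp_t^k(x)W(o|x,a_t).$$
Let $R_i$ be the reserve at this point.
3. If $R_i<ms/r$, disclose $Z^i$ and set $u=i$. We call this a *reset*.

Each $X_t$ lies in the support of $p_t^k$, which ranges over a fixed finite set. Hence $|\iota|=O(n)$.

The block $Z_i$ is independent of the record at the start of frame $i$. Thus $R_i^-=m$ when $s=1$, and $R_i^-=R_{i-1}+m$ otherwise. By step 3, and since only $ms$ bits of $Z^i$ are undisclosed,

$$R_i^-\ge ms/r,\qquad 0\le R_i\le ms.\tag{8}$$

**Lemma 1.** *For fixed $r,n$ and all large $D$, some outcome of Algorithm 1 has both of the following properties.*

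*(i) $B^{-1}\sum_i\mathbb E\Delta_i=O(\sqrt{n\log n})$, where the expectation is over the key.*

*(ii) Take any record that can occur at the start of a frame $i$, and let $k=k_i$. Given this record, the law of $(Y_{i,k},X_1,\dots,X_n)$ is within total variation $1/n$ of the law that keeps the marginal of $Y_{i,k}$ and then draws the $X_t$ independently from $p_t^k$.*

**Lemma 2.** *For such a code, every attacker and every frame $i$,*

$$\mathbb E\Big[\sum_{t=1}^ng(X_t,a_t)+b_{k_i}(R_i-R_i^-+m)\Big]\ge n(V-1/r)-\mathbb E\Delta_i-O(\log n).$$

**Lemma 3.** *For every realization,*

$$\sum_{i=1}^Bb_{k_i}(R_i-R_i^-+m)\le 4nB/r.$$

The three lemmas are proved in Appendix B. Sum Lemma 2 over the frames and apply Lemma 1(i) and Lemma 3. The code then guarantees $V-5/r-O(\sqrt{(\log n)/n})$ per slot, and it uses $mB\le hnB$ key bits. Letting $n\to\infty$ and then $r\to\infty$ gives our main result.

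**Theorem 1.** *In every finite model and for every $h>0$, we have $C(h)\ge C_{\rm nest}(h)$.*

When $W$ does not depend on the action, a constant profile with $\pi(\mathbb I)\le h$ gives the guarantee $\pi(F_0)$. With perfect observation, this is the value found in [7]. Theorem 1 lets each type of attacker face a different law $\pi_\beta$, and the same $h$ bits per slot serve all these laws at once.

### B. Optimality within a constant factor

**Theorem 2.** *For the payoff (1), all $K,N,M,\lambda$, all idle probabilities and all $h>0$,*

$$C_{\rm nest}(h)\le C(h)\le C_{\rm nest}(\alpha h).$$

*Here $\alpha=4+2M/c$ for the basic protocol with $c>0$, and $\alpha=4$ for separate monitors.*

The proof is in Appendix C. Whatever any hopping code guarantees, aging codes approach it with $\alpha$ times the key rate. The factor does not depend on the number of channels, the number of SUs or the channel statistics.

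## V. Performance Evaluation

We now determine $C(h)$ in two networks with $N=M=1$ and $c=0$. In both, $C(h)=C_{\rm nest}(h)$. The numbers below are evaluations of the formulas, not simulations.

### A. Identical channels

Let $K\ge2$ and $\mu_k=\mu>0$ for all $k$. Suppose that observing takes a whole slot, so the PEA has two options:

- It attacks a channel $a$ and observes nothing. The payoff is $\mu\mathbf 1[x\ne a]$.
- It attacks nothing and observes a uniformly random set of $\lambda$ channels, where $1\le\lambda\le K$. The payoff is $\mu$.

Let $\mathbb I(p)$ be the information given by the second option. For $0\le d\le1-1/K$, let $p_d$ be the probability vector with as many entries as possible equal to $1-d$, followed by the remainder and zeros. These vectors also appear in [18].

**Theorem 3.** *In this network, for $0\le v\le1-1/K$ and $h>0$, we have $C(h)\ge\mu v$ if and only if*

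$$h\ \ge\ \max_{0\le d\le v}\ \frac{v-d}{1-d}\,\mathbb I(p_d).\tag{9}$$

*The condition remains necessary if the SU is told all past actions of the attacker.*

The proof is in Appendix D. Table I evaluates (9) at full protection, $v=1-1/K$, with $\mu=1$ and $\lambda=K$.

**TABLE I.** Key bits per slot for full protection

| $K$ | 2 | 4 | 10 |
|---|---|---|---|
| Independent uniform hopping | 1 | 2 | 3.32 |
| Optimum, by (9) | 0.273 | 0.61 | 1.27 |

For $K=2$ and $\mu=1$, a code that is linear over $\mathbb F_2$ needs $h\ge1/2$. Each of its symbols is either known or uniform to the attacker. By observing exactly the uniform ones, the attacker holds the throughput to at most $h$.

### B. Two unequal channels

Now let $K=2$ and $\mu_1>\mu_2>0$. As in [5], the PEA attacks one channel and observes the other in every slot. Put $p_0=\mu_2/(\mu_1+\mu_2)$. Full protection gives the throughput $v_{\max}=\mu_1p_0$.

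**Theorem 4.** *In this network, for $0<v\le v_{\max}$, we have $C(h)\ge v$ if and only if $h\ge h^*(v)$. Here $h^*(v)=2v$ for $v\le\mu_2/2$. For larger $v$, with $\bar p=1-v/\mu_2$,*

$$h^*(v)=\sup_{\bar p<q\le1/2}h_2(q)\Big[\frac{\mu_1\bar p}{q}-(\mu_1-\mu_2)\frac{\bar p-p_0}{q-p_0}\Big].\tag{10}$$

*In particular, $h^*(v_{\max})=\mu_1h_2(p_0)$, whereas the right side of (7) reaches $v_{\max}$ already at $h=2v_{\max}$.*

The proof is in Appendix E. For $(\mu_1,\mu_2)=(1,1/4)$, the throughputs $0.125$, $0.16$, $0.19$ and $0.2$ require about $0.250$, $0.321$, $0.455$ and $0.722$ bits per slot.

The ratio $h^*(v_{\max})/(2v_{\max})=h_2(p_0)/(2p_0)$ is unbounded as $\mu_2/\mu_1\to0$. Thus (7) does not determine the key rate even up to a constant factor.

## VI. Conclusions and Future Work

We showed that a hopping code can respond to an attacker's hidden observations without feedback, by reusing older key bits for coarser decisions. The resulting guarantee holds in every finite memoryless model. It is optimal within a constant factor of the key rate under priced observation, and it is exact in two single-SU networks.

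We have not determined $C(h)$ in general, nor whether it always equals $C_{\rm nest}(h)$. In particular, the basic protocol with free observation and three or more unequal channels remains open. Our codes are very long and are obtained by random selection, so an efficient construction would be valuable. Markov PU activity and unknown channel statistics are further directions.

## Appendix A
## Facts and Proof of Proposition 1

**Fact 1.** *For any code and any deterministic attacker, let $p_t$ be the law of $X_t$ given $O^{t-1}$. Then $\mathbb E\sum_t\mathbb I(p_t,a_t)\le hT$.*

Given $O^{t-1}$, the observation $O_t$ depends on $Z$ only through $X_t$. So the sum equals $\sum_tI(Z;O_t|O^{t-1})=I(Z;O^T)\le hT$. The argument also applies if $X_t$ depends on past actions, since these are functions of $O^{t-1}$.

**Fact 2** (Hoeffding [19]). *A sum of independent variables with ranges of lengths $w_1,w_2,\dots$ differs from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2/\sum_lw_l^2)$.*

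**Fact 3** (Rado; see [20]). *If a probability vector $p'$ majorizes $p$, then $p$ is a convex combination of permutations of $p'$.*

*Proof of Proposition 1:* For each $\beta$, let the attacker take an action attaining $F_\beta(p_t)$. Let $\pi_\beta$ be the law of $p_t$ with $t$ uniform on $\{1,\dots,T\}$. By Fact 1,

$$v\le\frac1T\,\mathbb E\sum_t\big[F_\beta(p_t)+\beta\,\mathbb I(p_t,a_t)\big]\le\pi_\beta(F_\beta)+\beta h.$$

The mean of $\pi_\beta$ is the time average of the laws of $X_t$, which does not depend on the attacker. ∎

## Appendix B

*Proof of Lemma 1:* By Markov's inequality, $B^{-1}\sum_i\mathbb E\Delta_i\le2\,\mathbb E\Delta$ with probability at least $1/2$ over the code. It suffices to show that (ii) fails with probability tending to zero as $D\to\infty$.

Fix a frame $i$ and a string that has the form of a record at its start. The string determines $s$ and $k$. If $k=L$, property (ii) holds exactly, so assume $k<L$. Condition on the tables of the earlier frames and on those of layers $1,\dots,k$ of frame $i$.

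Suppose the record can occur. Its likelihood given a key is the product of the factors $W(o_t|x_t,a_t)$ over the earlier slots, times the indicator that the key agrees with the disclosures. Actions and reset times are functions of the preceding record, so they add no factor that depends on the key. The posterior $\nu$ of $Z^i$ is therefore fixed by our conditioning and does not depend on the attacker's strategy.

Since $s>D_k=2rD_{k+1}$, (8) shows that every value of $Z^i$ has posterior mass at most $2^{-2mD_{k+1}}$. Group these values by their prefix $Z^{i-D_{k+1}}$. Each group has $2^{mD_{k+1}}$ members, so its mass is at most $2^{-mD_{k+1}}\le2^{-D}$. The remaining entries of frame $i$ are indexed by this prefix or by longer ones. They are therefore drawn independently for different groups.

For each pair $(y,x^n)$, the number $\nu(Y_{i,k}=y,X^n=x^n)$ is thus a sum of independent terms, each between zero and the mass of one group. Its mean is $\nu(Y_{i,k}=y)\prod_tp_t^k(x_t)$. The squared masses sum to at most $2^{-D}$. By Fact 2, a deviation larger than $\eta$ has probability at most $2\exp(-2\eta^22^D)$.

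Choose $\eta>0$, independent of $D$, so that $\eta$ times the number of pairs is at most $1/n$. For fixed $r$ and $n$, the number of frames and strings is at most exponential in $B$, and hence in $D$. The union bound tends to zero. ∎

*Proof of Lemma 2:* Condition on the record at the start of the frame, and write $k=k_i$ and $b=b_k$. The attacker next learns $e=(y,o^n,j)$, where $y=Y_{i,k}$ and $j=\lceil\iota\rceil$. Its actions are functions of $y$ and the past observations. Hence $Q(o^n|y)=\prod_tq_t(o_t)$ is a probability distribution in $o^n$.

By the definition of $\iota$, every value $z$ of $Z^i$ consistent with the record satisfies $\mathbb P(e|z)\le2^jQ(o^n|y)$. Bayes' rule gives

$$R_i^--R_i\le j+\log\frac{Q(o^n|y)}{\mathbb P(e)}.$$

There are $O(1)$ values of $y$ and $O(n)$ values of $j$. By Jensen's inequality, the last term has expectation at most $\log\sum_eQ(o^n|y)=O(\log n)$. Thus

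$$\mathbb E[R_i-R_i^-]\ge-\mathbb E\iota-O(\log n).\tag{11}$$

Under the comparison law of Lemma 1(ii), $X_t$ has law $p_t^k$ given everything the attacker knows before slot $t$. The $t$-th term of $\sum_tg(X_t,a_t)-b\iota$ then has conditional mean

$$g(p_t^k,a_t)-b\,\mathbb I(p_t^k,a_t)\ge F_b(p_t^k).$$

The whole sum is $O(n)$ in absolute value. Passing to the true law therefore changes its mean by $O(1)$. By (6),

$$\mathbb E\Big[\sum_tg(X_t,a_t)-b\iota\Big]\ge n(V-bh-1/r)-\mathbb E\Delta_i-O(1).\tag{12}$$

Combine (11) and (12) with $b\le1/h$ and $bm\ge bhn-1/h$. Averaging over the record proves the lemma. ∎

*Proof of Lemma 3:* The resets divide the frames into runs. Consider a run of $\ell$ frames. Let $\rho_s$ be the value of $R_i$ at age $s$, with $\rho_0=0$, and let $b(s)=b_{k(s)}$. The run contributes

$$\sum_{s=1}^\ell b(s)(\rho_s-\rho_{s-1})=b(\ell)\rho_\ell+\sum_{s<\ell}\big(b(s)-b(s+1)\big)\rho_s.$$

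The price drops only when $s$ equals some $D_k$, and then by at most $\theta$. The delays grow geometrically, so by (8) the last sum is at most

$$\theta m\sum_{k:\,D_k<\ell}D_k\le2\theta m\ell\le2n\ell/r.$$

If the run ends with a reset, then $b(\ell)\rho_\ell\le m\ell/(hr)\le n\ell/r$.

Only the final run can end without a reset. For that run, $b(\ell)=b_{n+1}=0$ if $\ell>D_{n+1}$. Otherwise $b(\ell)\rho_\ell\le nD_{n+1}=nB/r$. Summing over the runs gives at most $4nB/r$. ∎

## Appendix C

*Proof of Theorem 2:* The first inequality is Theorem 1. For the second, take a code that guarantees $v$ per slot. Fix $\varepsilon>0$ and let $\beta_j=2^j\varepsilon$ for $j\ge0$.

We define attackers $0,1,2,\dots$ against the same hopping sequence, coupled so that the history of attacker $j$ determines the histories of all attackers $i<j$. Let $P_t^j$ be the law of $X_t$ given the history of attacker $j$. Its *preferred action* $(\mathcal I_j,\mathcal J_j)$ attains $F_{\beta_j}(P_t^j)$, with ties broken by a fixed rule. Let $\ell_j$ be the information of this action at $P_t^j$. Since $(\mathcal I_j,\emptyset)$ is also available,

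$$c\,|\mathcal J_j|\le\beta_j\ell_j.\tag{13}$$

*Separate monitors.* Attacker $j$ plays $(\mathcal I_j,\mathcal J_0\cup\dots\cup\mathcal J_j)$. Put $\tilde P_t^j=P_t^j$ and $\kappa=1$.

*Basic protocol.* Let $i^*$ be the least index with $\mathcal J_{i^*}\ne\emptyset$, or $\infty$ if there is none. Put $\kappa=1+M/c$.

- An attacker $j\le i^*$ plays its preferred action, and we put $\tilde P_t^j=P_t^j$.
- An attacker $j>i^*$ copies the action $a$ of attacker $i^*$. We put $\tilde P_t^j=\delta_{X_t}$ and redefine $\ell_j=0$.

In the second case, (1), (13) and $|\mathcal J_{i^*}|\ge1$ give, for every $x$,

$$g(x,a)\le\min_{a'}g(x,a')+M+c|\mathcal J_{i^*}|\le F_{\beta_j}(\delta_x)+\kappa\beta_{i^*}\ell_{i^*}.$$

In both models, attacker $j$ sees everything that the lower attackers see, so the construction continues to the next slot. Its expected payoff in slot $t$ is at most

$$\mathbb E\Big[F_{\beta_j}(\tilde P_t^j)+\beta_j\ell_j+\kappa\sum_{i<j}\beta_i\ell_i\Big].\tag{14}$$

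The sequence $(\tilde P_t^j)_j$ is a martingale, because its terms are the laws of $X_t$ given increasing information. For the basic protocol, this information is the history of attacker $j$, together with $X_t$ on the event $\{i^*<j\}$, which that history determines. Let $\pi^j$ be the law of $\tilde P_t^j$ with $t$ uniform. Then $\pi^{j'}$ refines $\pi^j$ for $j'>j$.

Each $\ell_j$ is at most the information of the action that attacker $j$ really plays. Summing (14) over $t$, and using Fact 1 and $\sum_{i<j}\beta_i\le\beta_j$, we get

$$v\le\pi^j(F_{\beta_j})+(1+\kappa)\beta_jh.$$

For $\beta\ge0$, put $\pi_\beta=\pi^j$, where $j$ is the least index with $\beta_j\ge\beta$. This profile is nested. Also $F_\beta\ge F_{\beta_j}$ and $\beta_j\le2\beta+\varepsilon$. Hence

$$2(1+\kappa)\beta h+\pi_\beta(F_\beta)\ge v-(1+\kappa)\varepsilon h.$$

Since $2(1+\kappa)=\alpha$, letting $\varepsilon\to0$ gives $C_{\rm nest}(\alpha h)\ge v$. ∎

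## Appendix D

*Proof of Theorem 3:* Here

$$F_\beta(p)=\min\{\mu(1-\max_kp(k)),\ \mu-\beta\,\mathbb I(p)\}.$$

The vector $p_d$ majorizes every $p$ with $\max_kp(k)\le1-d$. Since $\mathbb I$ is concave and symmetric, Fact 3 gives $\mathbb I(p)\ge\mathbb I(p_d)$ for all such $p$.

*Necessity.* Fix $d$ with $\mathbb I(p_d)>0$. Let the attacker observe when $\max_kp_t(k)\le1-d$, and attack the most likely channel otherwise. By Fact 1, it observes in an expected fraction at most $h/\mathbb I(p_d)$ of the slots. In every other slot the payoff is at most $\mu d$. Therefore

$$v\le d+(1-d)\,h/\mathbb I(p_d),$$

which gives (9). Fact 1 also covers an SU that is told the past actions.

*Sufficiency.* Let $d(\beta)=\max\{0,v-\beta h/\mu\}$, and let $\pi_\beta$ be the law of a uniformly random permutation of $p_{d(\beta)}$. For $d'<d$, Fact 3 writes $p_d$ as an average of permutations of $p_{d'}$. Applying a uniform permutation to this identity shows that the profile is nested.

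Write $d=d(\beta)$. The attacking term satisfies $\beta h+\mu d\ge\mu v$. If $d=0$, the observing term satisfies $\beta h+\mu\ge\mu v$. If $d>0$, then $\beta h=\mu(v-d)$, and (9) gives $\beta\,\mathbb I(p_d)\le\mu(1-d)$. Hence

$$\beta h+\mu-\beta\,\mathbb I(p_d)\ge\mu v.$$

So $V_h(\boldsymbol\pi)\ge\mu v$, and Theorem 1 applies. ∎

## Appendix E

*Proof of Theorem 4:* Let $p$ denote the probability of channel 1. Observing an idle channel reveals the SU's choice, and observing a busy one reveals nothing. Thus $F_\beta=\min\{f_1,f_2\}$, where

$$f_1(p)=\mu_1\big(p-\beta h_2(p)\big),\qquad f_2(p)=\mu_2\big(1-p-\beta h_2(p)\big).$$

The functions $f_1$, $f_2$ and $f_1-f_2$ are convex. The last is negative at 0 and positive at 1, so it has a single zero $q$. Then $F_\beta=f_1$ on $[0,q]$ and $F_\beta=f_2$ on $[q,1]$. The zero is determined by

$$\beta=\beta(q)=\frac{(\mu_1+\mu_2)(q-p_0)}{(\mu_1-\mu_2)\,h_2(q)},$$

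which increases continuously from 0 to $1/2$ on $[p_0,1/2]$. Adding $f_1(q)/\mu_1$ and $f_2(q)/\mu_2$ gives

$$F_\beta(q)=v_{\max}\big(1-2\beta h_2(q)\big).\tag{15}$$

This is nonnegative for $\beta\le1/2$ and zero at $\beta=1/2$. Since $F_\beta(0)=F_\beta(1)=0$, convexity on the two intervals gives

$$F_\beta(p)\le p\,F_\beta(q)/q\qquad(0\le p\le1,\ \beta\le1/2).\tag{16}$$

*Necessity.* By (7) and (16) at $\beta=1/2$, we have $h\ge2v$.

Now let $v>\mu_2/2$, and apply Proposition 1 to a code that guarantees $v-\varepsilon$. Since $F_0(p)\le\mu_2(1-p)$, the common mean of the profile is at most $\bar p+\varepsilon/\mu_2$. Using (16) and letting $\varepsilon\to0$, we get

$$\beta(q)h+\bar p\,F_{\beta(q)}(q)/q\ge v\qquad(\bar p\le q\le1/2).\tag{17}$$

Substitute $F_\beta(q)=f_1(q)$ and $\mu_1\bar p-v=(\mu_1+\mu_2)(\bar p-p_0)$. For $q>\bar p$, inequality (17) then says that $h$ is at least the expression in (10). The case $q=\bar p$ follows by continuity. So (17) is equivalent to $h\ge h^*(v)$.

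*Sufficiency.* For $v\le\mu_2/2$, set $\bar p=1/2$. Then (17) holds in both cases whenever $h\ge h^*(v)$. Take the profile with mean $\bar p$ that is supported on

- $\{\bar p\}$ for $\beta\le\beta(\bar p)$;
- $\{0,q\}$ for $\beta=\beta(q)$ with $\bar p<q\le1/2$;
- $\{0,1\}$ for $\beta>1/2$.

This profile is nested. We check that $\beta h+\pi_\beta(F_\beta)\ge v$ in each range.

In the first range, the left side is $\beta h+f_2(\bar p)$, which is linear in $\beta$. It equals $\mu_2(1-\bar p)\ge v$ at $\beta=0$, and it is at least $v$ at $\beta(\bar p)$ by (17). In the second range, the inequality is (17). In the third range, the left side is $\beta h\ge h/2\ge v$, by (17) at $q=1/2$. Theorem 1 now gives $C(h)\ge v$.

Finally, $v=v_{\max}$ means $\bar p=p_0$. Since $h_2(q)/q$ decreases, (10) gives $h^*(v_{\max})=\mu_1h_2(p_0)$. For $h=2v_{\max}$, (15) gives $\beta h+\max_pF_\beta(p)\ge v_{\max}$ when $\beta\le1/2$. For larger $\beta$, the same inequality follows from $F_\beta(0)=0$. ∎
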